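\documentclass[12pt]{article}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage[margin=1.25in]{geometry}
\usepackage{mathtools,amssymb,amsthm}
\usepackage{enumitem}
\usepackage[round]{natbib}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newcommand{\N}{\mathbb{N}}
\newcommand{\Pfa}{\mathcal P^{\mathrm{fa}}}
\newcommand{\BR}{\operatorname{BR}}
\newcommand{\Fan}{\mathbb{F}}
\newcommand{\one}{\mathbf 1}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{example}[theorem]{Example}

\begin{document}
\title{Two Free Lunches:\\ When Equilibrium Can Ignore Sets of Mistakes}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
I ask which assumptions about how a player's payoff varies with her own action guarantee, in bounded games with finitely many players, a finitely additive equilibrium that ignores the whole set of $\varepsilon$-suboptimal actions for every $\varepsilon>0$. For countable action sets, and among assumptions preserved by mixtures and pointwise limits, exactly two are maximal. One is that finitely many finitely additive strategies supply a best reply to everything. The other is that a strict preference between a menu and its complement never reverses in the limit. Both suffice for arbitrary action sets.
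\end{abstract}

\section{Existence and its Price}

Finite additivity gives every bounded game an equilibrium \citep{KPS}. \citet{Whitmeyer} shows what this costs. A solution that always exists can ignore dominated actions one by one, but it cannot always ignore them together.

In his counterexample, the dominated actions in play cost less than any positive amount. A graver failure is a player who, with positive probability, takes actions that lose her a fixed amount against what her opponents are doing. Excluding this is the basic job of an equilibrium concept. It can always be done one action at a time. In which games can it be done for the set?

I answer this for classes of games defined player by player. Such a class specifies how a player's payoff may vary with her own action, through a set of payoff vectors closed under mixtures and pointwise limits. Her opponents' actions select one of these vectors in any way at all. Two properties of such a decision problem matter. It is \textit{finitely solvable} if a finite list of finitely additive strategies contains a best reply to each vector. It is \textit{reversal-free} if a menu that is strictly better than its complement along a convergent net of vectors is never strictly worse at the limit.

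Theorem~\ref{thm:main} says that all games in the class have an equilibrium that ignores sets of mistakes if and only if all the problems are finitely solvable or all are reversal-free. Sufficiency holds for arbitrary action sets. Necessity uses a sequential condition, which holds if action sets are countable or if the class is closed under deleting actions. So there are two existence theorems, and they cannot be merged. Any problem outside the first, together with any problem outside the second, produces a counterexample, and the number of players it takes is bounded by an absolute constant.

The same construction gives a converse to Nash's theorem. With countable action sets, such a class guarantees an equilibrium in ordinary mixed strategies only if, in each problem, finitely many actions supply a best reply to everything (Theorem~\ref{thm:nash}).

\section{Games \& Problems}

A \textit{game} $\Gamma=(I,(A_i)_{i\in I},(u_i)_{i\in I})$ has finitely many players, nonempty action sets, and bounded payoffs, scaled to lie in $[0,1]$. Write $A\coloneqq\times_iA_i$ and $\N_0\coloneqq\{0,1,2,\dots\}$. All norms are sup norms.

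Let $\Pfa(X)$ be the set of finitely additive probabilities on all subsets of $X$, viewed as functionals on $\ell^\infty(X)$, and write $\mu(B)$ for $\mu(\one_B)$. This set is weak-* compact, and the finitely supported probabilities (\textit{finite lotteries}) are dense in it. For $f\in\ell^\infty(X)$, put
\[
V(f)\coloneqq\sup_Xf,\qquad \BR(f)\coloneqq\{\mu\in\Pfa(X)\colon\mu(f)=V(f)\}.
\]

An \textit{assessment} is a $\Lambda\in\Pfa(A)$. It has marginals $\Lambda_i$, and it confronts player $i$ with the payoff vector
\[
U_i^\Lambda(b_i)\coloneqq\Lambda\big(a\mapsto u_i(b_i,a_{-i})\big),\qquad b_i\in A_i.
\]
It is \textit{independent} if $\Lambda(\times_iB_i)=\prod_i\Lambda_i(B_i)$ for all $B_i\subseteq A_i$. Following \citet{KPS}, an \textit{equilibrium} is an independent assessment with $\Lambda(u_i)\geq V(U_i^\Lambda)$ for every $i$. In a two-player zero-sum game, adding these inequalities gives the equilibrium property of \citet{Whitmeyer}.

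\begin{definition}
An assessment $\Lambda$ has \textit{mistake-nullity} if
\[
\Lambda_i\big(\{b_i\colon U_i^\Lambda(b_i)\leq V(U_i^\Lambda)-\varepsilon\}\big)=0
\qquad\text{for all }i\in I\text{ and }\varepsilon>0.
\]
It has \textit{point-nullity} if $\Lambda_i(\{a_i\})=0$ whenever a finite lottery strictly dominates $a_i$.
\end{definition}

Point-nullity is Whitmeyer's notion. Mistake-nullity is the support condition of \citet{Milchtaich}. It implies that, for each $\varepsilon>0$, the whole set of actions dominated by a margin of $\varepsilon$ is null.\footnote{Ignoring mistakes one at a time is always possible. Take a limit of equilibria of finite restrictions that eventually include every action. If $b_i$ earns more than $a_i$ at the limit, it does so eventually, so $a_i$ is eventually unused.}

\begin{definition}
A \textit{problem} is a pair $(X,W)$, where $X\neq\emptyset$ and $W\subseteq[0,1]^X$ is nonempty, convex, and closed in the topology of pointwise convergence. A game is \textit{built from} a class $\mathcal C$ of problems if, for each $i$, there is $(A_i,W_i)\in\mathcal C$ with $u_i(\cdot,a_{-i})\in W_i$ for every $a_{-i}$.
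\end{definition}

The set $W$ always carries the pointwise topology, in which it is compact and $V$ is lower semicontinuous. Convexity and closedness say that $W$ is stable under averaging by finitely additive beliefs. In particular, since finite lotteries are dense, $U_i^\Lambda\in W_i$ for every assessment $\Lambda$.

Say that $f$ \textit{demands} $B\subseteq X$ if $f\leq V(f)-\delta$ on $X\setminus B$ for some \textit{margin} $\delta>0$. If $f$ demands two sets, it demands their intersection.

\begin{lemma}\label{lem:basic}
Let $f,g\in\ell^\infty(X)$.
\begin{enumerate}[label=(\alph*),noitemsep]
\item $\BR(f)$ is nonempty and compact. It consists of the $\mu$ that give probability one to every set $f$ demands.
\item If $\BR(f)\cap\BR(g)\neq\emptyset$, this intersection equals $\BR((f+g)/2)$.
\item If $f$ demands $B$ with margin $\delta$ and $\lVert f-g\rVert<\delta/2$, then $g$ demands $B$.
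\end{enumerate}
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem:basic}]
The set $\BR(f)$ is closed, and it contains every cluster point of the point masses along a maximizing sequence. The bounded function $V(f)-f\geq0$ has expectation zero exactly when each set $\{V(f)-f\geq\varepsilon\}$ is null. This proves (a). In (b), a common best reply gives $V(f+g)=V(f)+V(g)$, and only common best replies attain this sum. In (c), $\sup_{X\setminus B}g<V(f)-\delta/2<V(g)$.
\end{proof}

Thus, mistake-nullity says that $\Lambda_i\in\BR(U_i^\Lambda)$ for every $i$.

\begin{definition}
A problem $(X,W)$ is \textit{finitely solvable} if some finite subset of $\Pfa(X)$ meets $\BR(f)$ for every $f\in W$.

A \textit{reversal} is a set $O\subseteq X$ and a net $g_\lambda\to g$ in $W$ such that every $g_\lambda$ demands $X\setminus O$, whereas $g$ demands $O$. It is \textit{sequential} if the net is a sequence. A problem with no reversal is \textit{reversal-free}.
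\end{definition}

A strict preference between two actions cannot reverse at a pointwise limit. Freedom from reversals asks the same of a set and its complement. All four combinations of the two properties occur.

\begin{example}\label{ex:all}
\leavevmode
\begin{enumerate}[label=(\alph*)]
\item \textit{Naming a large number} \citep{Wald}. Let $W$ be the nondecreasing functions from $\N$ to $[0,1]$. Any $\mu$ that vanishes on finite sets is always a best reply, and every demanded set is cofinite. Both properties hold.
\item \textit{The same, with an outside option.} Add an action $o$ that always pays $1/2$. The problem stays finitely solvable. The vectors that pay $\one\{x>n\}$ on $\N$ form a reversal with $O=\{o\}$.
\item \textit{Forecasting.} Let $X=[0,1]$ and $W=\{f_t\colon t\in[0,1]\}$, where $f_t(x)=1-t(1-x)^2-(1-t)x^2$. The sets $\BR(f_t)$ are pairwise disjoint, so the problem is not finitely solvable. It is reversal-free by Lemma~\ref{lem:basic}(c), as is every norm-compact $W$, because pointwise convergence is then uniform.
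\item \textit{Choosing projects.} Let $X$ be the finite subsets of $\N$, and let $W$ consist of the vectors $x\mapsto(1+\sum_{n\in x}v_n)/2$ with $\sum_n|v_n|\leq1$. This is neither norm-compact nor finitely solvable, but it is reversal-free. Indeed, if $v^\lambda\to v$, the sets $\{n\leq k\colon v_n^\lambda>0\}$ approach the supremum for $v^\lambda$ as $k\to\infty$, and for late $\lambda$ and large $k$ they are nearly optimal for $v$.
\item \textit{Bidding.} Let $X=[0,1]$, and let $W$ consist of the vectors $x\mapsto(1-x)G(x)$, where $G\colon X\to[0,1]$ is a nondecreasing probability of winning. Distinct thresholds $c<1$ in $G=\one_{[c,1]}$ have disjoint best replies, and thresholds rising to $1/2$ form a reversal with $O=[1/2,1]$. Both properties fail.
\end{enumerate}
\end{example}

My counterexamples need sequential reversals. Call a problem \textit{tame} if every point in the closure of a subset of $W$ is the limit of a sequence from that subset. Problems with countable $X$ are tame, since $W$ is then metrizable.\footnote{So are problems in which $X$ is Polish and every $f\in W$ is of Baire class one: pointwise compact sets of such functions have this sequential property \citep{BFT}. This covers payoffs of bounded variation on an interval.}

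\begin{assumption}\label{ass:seq}
Either every problem in $\mathcal C$ is tame, or $\mathcal C$ is closed under deleting actions: $(X,W)\in\mathcal C$ and $\emptyset\neq B\subseteq X$ imply $(B,W|_B)\in\mathcal C$.
\end{assumption}

\begin{lemma}\label{lem:seq}
Under Assumption~\ref{ass:seq}, if some problem in $\mathcal C$ has a reversal, then some problem in $\mathcal C$ has a sequential reversal.
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem:seq}]
The tame case is immediate. In the other case, take a reversal and $b\in O$ with $g(b)>\sup_{X\setminus O}g$. Recursively choose a term $g_n$ of the net within $1/n$ of $g$ on $\{b,x_1,\dots,x_{n-1}\}$, and then $x_n\notin O$ with $g_n(x_n)>g_n(b)$. On $B=\{b,x_1,x_2,\dots\}$, we have $g_n\to g$, each $g_n$ demands $B\setminus\{b\}$, and $g$ demands $\{b\}$.
\end{proof}

\section{The Trouble With Reversals}

A player whose problem has a sequential reversal can tell a finite number from an infinite one. Fix such a problem $(X',W')$, with reversal $(O,(g_n)_{n\in\N_0},g)$, and set $g_\infty\coloneqq g$. A \textit{sentry} is a player with payoff vector $g_\nu$, where the index $\nu$ depends on the others' actions. She \textit{objects} if she plays in $O$. Under mistake-nullity, she almost surely does not object if $\nu$ is almost surely a finite constant. She almost surely objects if $\nu\geq k$ almost surely for every $k$, since she then faces $g$.

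Two sentries suffice to upset any player who has a smooth trade-off.

\begin{proposition}\label{prop:three}
Suppose $(X',W')$ has a sequential reversal, and $V$ is not piecewise affine on some segment in a problem $(X,W)$. Then some three-player game built from these two problems has no assessment, independent or not, with mistake-nullity.
\end{proposition}

\begin{proof}[Proof of Proposition~\ref{prop:three}]
Write the segment as $h_t=(1-t)h_0+th_1$, and put $w(t)\coloneqq V(h_t)$ and $s\coloneqq h_1-h_0$. If $w$ were affine on small one-sided neighborhoods of every point, compactness would make it piecewise affine. So, shortening and perhaps reversing the segment, assume that the convex function $w$ is affine on no interval $[t,1]$ with $t<1$. Choose points of differentiability $0<t_1<t_2<\cdots\to1$ at which the slopes $s_n\coloneqq w'(t_n)$ strictly increase.

If $t\geq t_{n+1}$ and $s(x)\leq s_n$, or if $t\leq t_{n-1}$ and $s(x)\geq s_n$, then
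\[
h_t(x)\leq w(t_n)+s_n(t-t_n)<w(t).
\]
Hence, $h_t$ demands $\{s>s_n\}$ when $t\geq t_{n+1}$, and $\{s<s_n\}$ when $t\leq t_{n-1}$.

The first player chooses $x\in X$. The others are sentries, one watching $n=2,6,10,\dots$ and the other $n=4,8,12,\dots$. A sentry's index is the number of $n$ she watches with $s_n<s(x)$. The first player's payoff vector is $h_0$ if both object and $h_1$ otherwise.

Suppose $\Lambda$ has mistake-nullity. The first player faces $h_t$, where $t$ is the probability that some sentry does not object. If $t=1$, then $s(x)>s_n$ almost surely for each $n$. Both sentries then object, so $t=0$. If $t<1$, it lies in $(t_{n-1},t_{n+1})$ for at most one even $n$. A sentry who watches no such $n$ has an index that is almost surely a finite constant. She does not object, so $t=1$. Both cases are contradictory.
\end{proof}

For instance, the bidding problem can fill all three roles: along the segment from $G(x)=x$ to $G\equiv1$, the value is not piecewise affine. In general, however, a problem that is not finitely solvable need not have such a segment. The rest of this section does without one. The first step is to find infinitely many payoff vectors that can be told apart by watching what the player does.

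\begin{lemma}\label{lem:labels}
If $(X,W)$ is not finitely solvable, there are $f_0,f_1,\ldots\in W$ and pairwise disjoint $L_0,L_1,\ldots\subseteq X$ such that $f_n$ demands $L_n$ for every $n$.
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem:labels}]
\textit{Step 1: infinitely many of the sets $\BR(f)$, $f\in W$, are pairwise disjoint.} Call these sets faces. By Lemma~\ref{lem:basic}(b), a nonempty intersection of two faces is a face. Call a face an atom if any two faces inside it intersect.

Suppose there is no infinite disjoint family. Then every face contains an atom, as otherwise repeated splitting would produce such a family. A maximal disjoint family of atoms is finite, and every face meets one of its members. The faces inside an atom have the finite intersection property, so they share a point. That point belongs to every face that meets the atom. The problem is therefore finitely solvable, a contradiction.

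\textit{Step 2: breaking ties.} For $f,h\in W$, let $D(f,h)\coloneqq\max_{\mu\in\BR(f)}\mu(h)$ and $f^t\coloneqq(1-t)f+th$. I claim that, if $f$ demands $B$ and $\gamma>0$, then
\begin{equation}\label{eq:tie}
f^t\text{ demands }B\cap\{|h-D(f,h)|<\gamma\}\quad\text{for all small }t>0.
\end{equation}
We have $V(f^t)\geq(1-t)V(f)+tD(f,h)$. So any $x$ with $f^t(x)\geq V(f^t)-t\gamma/2$ satisfies
\[
h(x)\geq D(f,h)-\gamma/2\qquad\text{and}\qquad(1-t)(V(f)-f(x))\leq t(1+\gamma).
\]
For small $t$, the second inequality puts every such $x$ in $B$. It also gives $h(x)<D(f,h)+\gamma$. Otherwise, some maximizing sequence for $f$ would keep $h\geq D(f,h)+\gamma$, and a cluster point of its point masses would contradict the definition of $D$. This proves \eqref{eq:tie}.

\textit{Step 3: separating the replies.} Suppose that $D(\cdot,h)$ takes infinitely many values on $W$ for some $h\in W$. Infinitely many of these values have pairwise disjoint open neighborhoods $J_n$. By \eqref{eq:tie}, each $L_n\coloneqq h^{-1}(J_n)$ is demanded by some vector in $W$, and we are done.

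Suppose instead that $D(\cdot,h)$ takes finitely many values for every $h\in W$. By \eqref{eq:tie} with $B=\{f>V(f)-\gamma\}$, we have $D(f^t,f)\to V(f)$ as $t\to0$. Hence $D(f^t,f)=V(f)$ for small $t$, which means that $\BR(f^t)$ meets $\BR(f)$. Since $f^{t/2}=(f+f^t)/2$, Lemma~\ref{lem:basic}(b) gives
\begin{equation}\label{eq:inside}
\BR(f^t)\subseteq\BR(f)\quad\text{for all small }t>0.
\end{equation}

Now take an infinite family of vectors that have disjoint faces and all demand a set $B$. Step 1 provides one for $B=X$. Pick a member $h$. Every other member $f$ has $D(f,h)<V(h)$. As there are finitely many such values, all are at most $V(h)-2\gamma$ for some $\gamma>0$. The vector $h$ demands $L\coloneqq B\cap\{h>V(h)-\gamma\}$. Replace each other member $f$ by $f^t$, with $t$ small depending on $f$. By \eqref{eq:tie} and \eqref{eq:inside}, the new family has disjoint faces and its members all demand $B\setminus L$. Record $(h,L)$ and repeat with $B\setminus L$.
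\end{proof}

Any two of these vectors let a player act as a switch.

\begin{lemma}\label{lem:switch}
Suppose $\BR(f_0)\cap\BR(f_1)=\emptyset$, and let $h_t\coloneqq(1-t)f_0+tf_1$. There are $t^*\in(0,1)$ and $X^{\mathrm{on}}\subseteq X$ such that $h_t$ demands $X^{\mathrm{on}}$ for $t\in(t^*,1]$ and demands $X\setminus X^{\mathrm{on}}$ for $t\in[0,t^*)$.
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem:switch}]
Put $w(t)\coloneqq V(h_t)$. A best reply to $h_{1/2}$ is not a best reply to both ends, so $2w(1/2)<w(0)+w(1)$. For $\tau$ near $w(1)-w(0)$, the convex function $w(t)-\tau t$ therefore has only interior minimizers. For all but countably many $\tau$, its minimizer $t^*$ is unique. Fix such a $\tau$ and let $X^{\mathrm{on}}\coloneqq\{f_1-f_0>\tau\}$. If $t>t^*$ and $x\notin X^{\mathrm{on}}$, or if $t<t^*$ and $x\in X^{\mathrm{on}}$, then $h_t(x)\leq w(t^*)+\tau(t-t^*)<w(t)$.
\end{proof}

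I will make the players search for an approximate fixed point that does not exist. Let $Q\coloneqq[0,1]^{\N_0}$, with unit vectors $e_n$ and coordinatewise maximum $\vee$. The \textit{fan} $\Fan$ consists of the points of $Q$ supported in $\{n,n+1\}$ for some $n$. The map
\[
R(z)_n\coloneqq\Big(z_n-\sup_{|m-n|\geq2}z_m\Big)^+
\]
is $2$-Lipschitz, sends $Q$ into $\Fan$, and fixes every point of $\Fan$. The next lemma is a version of a construction of \citet{LinSternfeld}. I include a proof because I need to control supports.

\begin{lemma}\label{lem:fan}
There is a uniformly continuous $\varphi\colon\Fan\to\Fan$ with $\lVert\varphi(z)-z\rVert\geq1/16$ for every $z\in\Fan$. If $z$ is supported in $\{0,\dots,m\}$, then $\varphi(z)$ is supported in $\{0,\dots,m+2\}$.
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem:fan}]
For $t\geq0$, let $p(t)_n\coloneqq(1-|t-n|)^+$ and $d(t)\coloneqq\min\{1,(t-2)^+\}$. Each $z\in\Fan$ equals $r\,p(t)$, where $r=\sum_nz_n\leq2$ is its mass, and $t$ is unique unless $r=0$. Define
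\[
\varphi(r\,p(t))\coloneqq
\begin{cases}
\big(1-4r\,d(t)\big)\,p(0), & 0\leq r\leq1/4,\\
\big(1-(2-4r)\,d(t)\big)\,p\big((t-3)^+\big), & 1/4\leq r\leq1/2,\\
p\big((t-3+5(4r-2))^+\big), & 1/2\leq r\leq3/4,\\
p(t+2), & 3/4\leq r.
\end{cases}
\]
The formulas agree where the cases meet, are Lipschitz in $(r,t)$, and give $p(0)$ at $r=0$ for every $t$. The claim about supports is immediate.

For uniform continuity, let $z=r\,p(t)$ and $z'=r'p(t')$ be within $\gamma<1/4$ of each other, so that $|r-r'|\leq4\gamma$. If either mass is at most $\sqrt\gamma$, both images are within $O(\sqrt\gamma)$ of $p(0)$. Otherwise, the largest coordinate $z_n$ exceeds $\gamma$, so $z'_n>0$ and both points are supported in $\{n-1,n,n+1\}$. Then $t-n=(z_{n+1}-z_{n-1})/r$, with $z_{-1}\coloneqq0$, and likewise for $t'$. Hence $|t-t'|=O(\sqrt\gamma)$. The implied constants are absolute.

Since $\varphi(z)-z$ has at most four nonzero coordinates, it remains to show that their absolute values sum to at least $1/4$. If $r\geq3/4$, the points $z$ and $\varphi(z)$ have disjoint supports. If $1/2\leq r\leq3/4$, or if $r\leq1/2$ and $t\leq2$, then $\varphi(z)$ has mass one. Finally, if $r\leq1/2$ and $t>2$, the supports are again disjoint. The sum is then at least $r$, and at least $r+(1-4r)\geq1/4$ when $r\leq1/4$.
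\end{proof}

Fix $\eta\coloneqq1/200$. Fix an integer $K$ such that $R$ and $\varphi\circ R$ send points within $1/K$ of each other to points within $\eta$ of each other. Put $n^*\coloneqq4(K+3)$, an absolute constant.

\begin{proposition}\label{prop:obstruction}
Suppose $(X,W)$ is not finitely solvable.
\begin{enumerate}[label=(\alph*),noitemsep]
\item If $(X',W')$ has a sequential reversal, some $n^*$-player game built from these two problems has no independent assessment with mistake-nullity.
\item If $X$ is countable, some game built from $(X,W)$ alone, with fewer than $n^*$ players, has no Nash equilibrium in countably additive mixed strategies.
\end{enumerate}
\end{proposition}

In the game, one group of players tries to display the image under $\varphi$ of the point shown by a second group, which tries to copy the first. The difficulty is that the margins in Lemma~\ref{lem:labels} may vanish as $n$ grows, so a little noise can derail a player. I therefore let a team show a positive amount at coordinate $n$ only if its noise is small relative to the margins up to and slightly beyond $n$. The sentries stop the coordinate from escaping to infinity.

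\begin{proof}[Proof of Proposition~\ref{prop:obstruction}]
I prove (a) and then note the change needed for (b).

\textit{The game.} Take $(f_n,L_n)$ from Lemma~\ref{lem:labels}, with margins $\delta_n$. The \textit{label} of an action is $n$ if it lies in $L_n$, and $0$ if it lies in none of these sets. Take $h_t$, $t^*$ and $X^{\mathrm{on}}$ from Lemma~\ref{lem:switch}, and $\rho>0$ with $t^*\pm2\rho\in[0,1]$. Let $g$ demand $O$ with margin $\delta_*$. Choose a nonincreasing $\kappa\colon\N_0\to(0,\eta/4]$ with
\begin{equation}\label{eq:kappa}
\kappa(0)<\delta_*/2\qquad\text{and}\qquad\kappa(k)<\delta_n/8\quad\text{whenever }n\leq k+3.
\end{equation}

There are two \textit{banks}, each with an even team and an odd team. A team consists of two \textit{pointers} and $K$ \textit{switches}, who choose from $X$, and one sentry, who chooses from $X'$. A switch is \textit{on} if she plays in $X^{\mathrm{on}}$. Within a team, let $M$ and $M'$ be the pointers' labels, and let $E$ be the event that $M\neq M'$ or the sentry objects. The team's output is
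\[
Y\coloneqq(\text{fraction of its switches that are on})\cdot e_M.
\]
The output $Z_b\in Q$ of bank $b$ is the maximum of its two teams' outputs. The banks' \textit{targets} are
\[
T_1\coloneqq\varphi(R(Z_2))\qquad\text{and}\qquad T_2\coloneqq R(Z_1).
\]
For a team in bank $b$, take the least $k$ such that $T_b$ is supported in $\{k,k+1\}$. Let $N$ be the element of this pair with the team's parity, and let $S\coloneqq(T_b)_N$. The values of $N$ for the two teams in a bank always differ by one.

Each pointer has payoff vector $f_N$. The sentry has payoff vector $g_M$. Switch $j\in\{1,\dots,K\}$ has payoff vector $h_{t^*+\rho D_j}$, where
\[
D_j\coloneqq\kappa(M)\Big(S-4\cdot\one\{M\neq N\}-\frac jK\Big)-\one_E\in[-2,2].
\]
No player's vector depends on her own action, so this defines a game built from the two problems.

Suppose $\Lambda$ is independent and has mistake-nullity. Switch $j$ faces $h_{t^*+\rho\Lambda(D_j)}$. She is thus almost surely on if $\Lambda(D_j)>0$ and almost surely off if $\Lambda(D_j)<0$. For a given team, write
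\[
\alpha\coloneqq\Lambda(E),\qquad c\coloneqq\Lambda(\kappa(M)),\qquad
\theta\coloneqq\Lambda\big(\kappa(M)(S-4\cdot\one\{M\neq N\})\big)-\alpha.
\]
Then $\Lambda(D_j)=\theta-cj/K$ and $\theta\leq c-\alpha$. Note that $\kappa(0)<1/10$.

\textit{Step 1: if $\alpha<\kappa(0)$, then $\Lambda(M\neq n)\leq\alpha$ for some $n$.} For $J\subseteq\N_0$, let $\pi\coloneqq\Lambda(M\in J)$ and $\pi'\coloneqq\Lambda(M'\in J)$. By independence,
\[
\min\{\pi,1-\pi\}\leq\pi(1-\pi')+(1-\pi)\pi'\leq\alpha.
\]
So each $J$ has probability at most $\alpha$ or at least $1-\alpha$. If the claim fails, every singleton has probability at most $\alpha$. Since $2\alpha<1-\alpha$, induction gives the same for every finite set. Because $g_n\to g$ pointwise, the vector the sentry faces is then within $\alpha<\delta_*/2$ of $g$ at every action. By Lemma~\ref{lem:basic}(c), she almost surely objects. Then $\alpha=1$, a contradiction.

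\textit{Step 2: a team's output is nearly deterministic.} Call the team \textit{live} if $\theta>0$. We cannot have $\theta=c=0$, since then $\alpha=0$ and Step 1 gives $c>0$. So in a team that is not live, $\Lambda(D_j)<0$ for every $j$, and $Y=0$ almost surely. Set $y\coloneqq0$ for such a team.

In a live team, $\alpha<c\leq\kappa(0)$. Call the $n$ from Step 1 the team's label. We have $\frac9{10}\kappa(n)\leq c\leq\kappa(n)+c/10$, and so
\begin{equation}\label{eq:noise}
\Lambda(M\neq n)\leq\alpha<2\kappa(n).
\end{equation}
Set $y\coloneqq(\theta/c)e_n\in Q$. Switch $j$ is on if $j/K<\theta/c$ and off if $j/K>\theta/c$. Hence, apart from a null event, $\lVert Y-y\rVert\leq1/K$ whenever $M=n$.

The event $\{M\neq n\}$ contributes at most $\kappa(0)\alpha\leq\alpha$ to the expectation in $\theta$. Therefore,
\[
0<\theta\leq\kappa(n)\big(\Lambda(S)-4\Lambda(M=n,\ N\neq n)\big).
\]
It follows that a live team has
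\begin{equation}\label{eq:live}
\Lambda(N\neq n)<\tfrac14+\tfrac1{10}<\tfrac12\qquad\text{and}\qquad\lVert y\rVert\leq\tfrac{10}9\Lambda(S).
\end{equation}

\textit{Step 3: so are the targets.} If both teams in a bank are live, \eqref{eq:live} shows that, with positive probability, both have $N$ equal to their label. Their labels thus differ by one. In every case, then, the maximum $z_b$ of the two points $y$ in bank $b$ lies in $\Fan$.

Let $m$ be the largest label of a live team in bank $b$, or $0$ if there is none. By \eqref{eq:noise}, $\lVert Z_b-z_b\rVert\leq1/K$ outside an event of probability at most $4\kappa((m-1)^+)$. Both $z_b$ and $\varphi(z_b)$ are supported in $\{0,\dots,m+2\}$. Put $\xi_1\coloneqq\varphi(z_2)$ and $\xi_2\coloneqq z_1$. By \eqref{eq:kappa} and the choice of $K$, each bank $b$ has a \textit{good event} on which $\lVert T_b-\xi_b\rVert\leq\eta$, and whose complement has probability $\beta_b$ satisfying
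\[
\beta_b\leq\eta\qquad\text{and}\qquad\beta_b<\delta_n/2\quad\text{for every }n\text{ in the support of }\xi_b.
\]

\textit{Step 4: each bank tracks its target.} Fix a team in bank $b$. Write the part of $\xi_b$ on coordinates of the team's parity as $s\,e_n$. I claim that $\lVert y-s\,e_n\rVert\leq6\eta$.

Suppose $s\leq\eta$. Then $S\leq2\eta$ on the good event, so $\Lambda(S)\leq3\eta$. Either $y=0$ or \eqref{eq:live} applies, so $\lVert y\rVert\leq4\eta$, and the claim follows.

Suppose $s>\eta$. On the good event, $(T_b)_n>0$, so $N=n$ and $|S-s|\leq\eta$. Each pointer faces a vector within $\beta_b<\delta_n/2$ of $f_n$. Hence $M=M'=n$ almost surely. The sentry then faces $g_n$ and almost surely does not object. Thus $\alpha=0$, $c=\kappa(n)$, and $y=(\theta/c)^+e_n$. Moreover, $\theta/c=\Lambda(S)-4\Lambda(N\neq n)$ is within $\eta+5\beta_b\leq6\eta$ of $s$. This proves the claim.

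Taking maxima over the two teams gives $\lVert z_b-\xi_b\rVert\leq6\eta$. Consequently,
\[
\lVert z_2-\varphi(z_2)\rVert\leq\lVert z_2-z_1\rVert+\lVert z_1-\varphi(z_2)\rVert\leq12\eta<1/16,
\]
which contradicts Lemma~\ref{lem:fan}. This proves (a).

For (b), remove the sentries and the condition on $\delta_*$, and let $E\coloneqq\{M\neq M'\}$. The product measure of a mixed Nash equilibrium is an independent assessment with mistake-nullity. In Step 1, countable additivity already prevents all finite sets from having probability at most $\alpha<1$. The other steps are unchanged.
\end{proof}

\section{Two Ways Out}

The obstruction needs two ingredients. I now show that removing either one restores existence, whatever the action sets.

Call $\mu\in\Pfa(X)$ \textit{admissible} for $W$ if every $\nu\in\Pfa(X)$ with $\nu\geq\mu$ on $W$ agrees with $\mu$ on $W$. By compactness and Zorn's lemma, every $\mu$ lies below an admissible strategy on $W$. In particular, every $f\in W$ has an admissible best reply.

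Both of my properties pass to closed convex subsets of $W$. In the two existence proofs, I therefore take $W_i$ to be the closed convex hull of $\{u_i(\cdot,a_{-i})\colon a_{-i}\in A_{-i}\}$. An admissible strategy then gives probability zero to each strictly dominated action. Otherwise, moving that mass to the dominating lottery would weakly raise its payoff throughout $W_i$, and strictly raise it somewhere.

\begin{proposition}\label{prop:finite}
Every game built from finitely solvable problems has an equilibrium with mistake-nullity and point-nullity.
\end{proposition}

\begin{proof}[Proof of Proposition~\ref{prop:finite}]
For each $i$, take a smallest set $C_i\subseteq\Pfa(A_i)$ that meets $\BR(f)$ for every $f\in W_i$. We may take its members to be admissible.

Each $\mu\in C_i$ is lower semicontinuous on $W_i$. To see this, use minimality to find $f\in W_i$ to which $\mu$ is the only best reply in $C_i$. Since $C_i$ is finite and $W_i$ is bounded, there is $t>0$ such that
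\[
V((1-t)f+th)=(1-t)V(f)+t\mu(h)\qquad\text{for every }h\in W_i.
\]
The left side is lower semicontinuous in $h$. So is $\mu$, therefore, and so is every mixture of members of $C_i$.

Number the players. Given mixtures $\mu_i$ of members of $C_i$, let $\Lambda$ be their iterated integral, with the first player outermost. It is independent. The vector $U_i^\Lambda$ does not depend on $\mu_i$, and $\mu_i(U_i^\Lambda)$ is affine in each player's mixture. Apply the theorem of \citet{Nash} to the finite game with action sets $C_i$ and these payoffs. It gives mixtures with
\[
\mu_i(U_i^\Lambda)=\max_{\mu\in C_i}\mu(U_i^\Lambda)=V(U_i^\Lambda)\qquad\text{for every }i.
\]
So $\Lambda$ has mistake-nullity. Admissibility gives point-nullity.

It remains to compare $\Lambda(u_i)$ with $\mu_i(U_i^\Lambda)$, which integrates in a different order. For $b=(a_j)_{j<i}$, let $h_b\in W_i$ be the vector obtained from $u_i$ by integrating out the players after $i$. Let $\nu$ be the iterated integral over the players before $i$. Then
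\[
U_i^\Lambda(a_i)=\nu(b\mapsto h_b(a_i))\qquad\text{and}\qquad\Lambda(u_i)=\nu(b\mapsto\mu_i(h_b)).
\]
Take finite lotteries $q^\lambda\to\nu$, and let $h^\lambda\coloneqq\sum_bq^\lambda(b)h_b\in W_i$. Then $h^\lambda\to U_i^\Lambda$ pointwise and $\mu_i(h^\lambda)\to\Lambda(u_i)$. Lower semicontinuity yields $\Lambda(u_i)\geq\mu_i(U_i^\Lambda)=V(U_i^\Lambda)$.
\end{proof}

In a reversal-free problem, $V$ may still be discontinuous, and the definition controls only some of the best replies to nearby vectors. The next lemma shows that it controls all the admissible ones.

\begin{lemma}\label{lem:admissible}
Let $(X,W)$ be reversal-free, $f\in W$, and $\delta>0$. There is a neighborhood $\mathcal N$ of $f$ in $W$ such that $\mu(f)\geq V(f)-\delta$ whenever $\mu$ is an admissible best reply to some $g\in\mathcal N$.
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem:admissible}]
The vector $f$ demands $O\coloneqq\{f\geq V(f)-\delta\}$. As there is no reversal, $f$ has an open neighborhood $\mathcal N$ in which no vector demands $X\setminus O$. That is, $V(g)=\sup_Og$ for every $g\in\mathcal N$.

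Let $\mu$ be an admissible best reply to $g\in\mathcal N$, and let $h\in W$. For small $t>0$, the vector $(1-t)g+th$ lies in $\mathcal N$, so
\[
(1-t)V(g)+t\mu(h)\leq V((1-t)g+th)\leq(1-t)V(g)+t\sup_Oh.
\]
Hence $\mu(h)\leq\sup_Oh$ for every $h\in W$. Apply the minimax theorem to $(\nu,h)\mapsto\nu(h)-\mu(h)$, with $\nu$ ranging over the probabilities that have $\nu(O)=1$.\footnote{If $C$ is compact and convex, $W$ is convex, and a real function on $C\times W$ is affine in each argument and continuous in the first, then $\max_C\inf_W=\inf_W\max_C$ \citep{Fan}.} It gives one such $\nu$ with $\nu\geq\mu$ on $W$. By admissibility, $\mu(f)=\nu(f)\geq V(f)-\delta$.
\end{proof}

\begin{proposition}\label{prop:free}
Every game built from reversal-free problems has an equilibrium with mistake-nullity and point-nullity.
\end{proposition}

\begin{proof}[Proof of Proposition~\ref{prop:free}]
For each $i$ and $g\in W_i$, fix an admissible $\mu_{i,g}\in\BR(g)$. Consider indices $\lambda=((F_i,H_i)_{i\in I},\gamma)$, where $F_i\subseteq A_i$ and $H_i\subseteq\ell^\infty(A_i)$ are finite and $\gamma>0$. Direct them by enlarging the sets and lowering $\gamma$.

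Fix $\lambda$. Choose a finite lottery $q_{i,g}$ whose expectations are within $\gamma$ of those of $\mu_{i,g}$ on $H_i\cup\{g\}$. The open sets
\[
\{f\in W_i\colon|f-g|<\gamma\text{ on }F_i\cup\operatorname{supp}q_{i,g}\},\qquad g\in W_i,
\]
cover $W_i$. Take a finite subcover and a subordinate partition of unity $(\psi_{i,g})_g$. The map
\[
\sigma\mapsto\Big(\sum_g\psi_{i,g}\big(u_i(\cdot,\sigma_{-i})\big)\,q_{i,g}\Big)_{i\in I}
\]
is a continuous self-map of a product of finite-dimensional simplices. By Brouwer's theorem, it has a fixed point $\sigma^\lambda$. Let $\Lambda^\lambda$ be the product lottery and $U_i^\lambda$ the vector that $i$ faces under it.

Call $g$ \textit{active} if $\psi_{i,g}(U_i^\lambda)>0$. For active $g$ and $b_i\in F_i$,
\[
q_{i,g}(U_i^\lambda)\geq q_{i,g}(g)-\gamma\geq V(g)-2\gamma\geq U_i^\lambda(b_i)-3\gamma.
\]
Averaging over $g$ gives $\Lambda^\lambda(u_i)\geq U_i^\lambda(b_i)-3\gamma$. Pass to a subnet with $\Lambda^\lambda\to\Lambda$. Independence survives the limit, and $U_i^\lambda\to U_i^\Lambda$ pointwise. So $\Lambda$ is an equilibrium.

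Now fix $i$ and $\delta>0$, and take $\mathcal N$ from Lemma~\ref{lem:admissible} for $f\coloneqq U_i^\Lambda$. Active vectors are within $\gamma$ of $U_i^\lambda$ on $F_i$, so eventually all of them lie in $\mathcal N$. Eventually, too, $f\in H_i$. From then on, every active $g$ has
\[
q_{i,g}(f)\geq\mu_{i,g}(f)-\gamma\geq V(f)-\delta-\gamma.
\]
Averaging and taking limits gives $\Lambda_i(f)\geq V(f)-\delta$. As $\delta$ is arbitrary, $\Lambda$ has mistake-nullity.

Finally, let $a_i$ be strictly dominated. Every $\mu_{i,g}$ gives it probability zero, and eventually $\one_{\{a_i\}}\in H_i$. Then $\sigma_i^\lambda(a_i)\leq\gamma$, so $\Lambda_i(\{a_i\})=0$.
\end{proof}

The pieces now give the classification.

\begin{theorem}\label{thm:main}
Let $\mathcal C$ be a class of problems satisfying Assumption~\ref{ass:seq}. The following are equivalent.
\begin{enumerate}[label=(\roman*),noitemsep]
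\item Every game built from $\mathcal C$ has an equilibrium with mistake-nullity and point-nullity.
\item Every $n^*$-player game built from $\mathcal C$ has an independent assessment with mistake-nullity.
\item Every problem in $\mathcal C$ is finitely solvable, or every problem in $\mathcal C$ is reversal-free.
\end{enumerate}
The implication from (iii) to (i) holds without Assumption~\ref{ass:seq}. Among classes of tame problems, and likewise among classes of problems with countable action sets, exactly two are maximal with property (i).
\end{theorem}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Propositions~\ref{prop:finite} and~\ref{prop:free} show that (iii) implies (i), and (i) clearly implies (ii). If (iii) fails, $\mathcal C$ contains a problem that is not finitely solvable. By Lemma~\ref{lem:seq}, it also contains one with a sequential reversal. Proposition~\ref{prop:obstruction}(a) then shows that (ii) fails. Parts (b) and (d) of Example~\ref{ex:all}, which have countable action sets, show that neither class in (iii) contains the other.
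\end{proof}

With ordinary mixed strategies, only one lunch is left.

\begin{theorem}\label{thm:nash}
Let $\mathcal C$ be a class of problems with countable action sets. Every game built from $\mathcal C$ has a Nash equilibrium in countably additive mixed strategies if and only if each $(X,W)\in\mathcal C$ has a finite $F\subseteq X$ with $\max_Ff=V(f)$ for every $f\in W$.
\end{theorem}

\begin{proof}[Proof of Theorem~\ref{thm:nash}]
Given such sets, take a Nash equilibrium of the game restricted to them. Each player faces a vector in her $W_i$, so it is an equilibrium of the whole game.

Conversely, suppose equilibria always exist, and fix $(X,W)\in\mathcal C$. One-player games show that every $f\in W$ attains its supremum. By Proposition~\ref{prop:obstruction}(b), finitely many strategies $\mu^1,\dots,\mu^k$ supply a best reply to everything. Let $W^j\coloneqq\{f\in W\colon\mu^j\in\BR(f)\}$. It suffices to find, for each $j$, one action that maximizes every vector in $W^j$.

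If there is none, choose for each $x\in X$ a vector $f_x\in W^j$ with $f_x(x)<V(f_x)$. Take positive weights $w_x$ summing to one, and let $f\coloneqq\sum_xw_xf_x\in W$. The series converges in norm, so $\mu^j(f)=\sum_xw_xV(f_x)$. This exceeds the value of $f$ at every action. So $f$ does not attain its supremum, a contradiction.
\end{proof}

\section{Discussion}

Work on finitely additive equilibrium has had to choose between existence and discipline. \citet{FVZ} and \citet{KPS} obtain existence in all bounded games, and \citet{Whitmeyer} proves that no coherent solution with that scope can ignore the set of strictly dominated actions. \citet{Milchtaich} instead insists that strategies concentrate on nearly best replies, and accepts nonexistence. With two players, the marginals of an assessment with mistake-nullity form one of his best-response equilibria.\footnote{With more players he also requires payoffs to be integrable with respect to the product of the opponents' strategies. I use a joint assessment instead.} Propositions~\ref{prop:finite} and~\ref{prop:free} deliver his support condition and the equilibrium inequalities of \citet{KPS} at once.

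The closest earlier existence results cover games that are compact and continuous in disguise \citep{Marinacci,HSZ}. There, each player's payoff vectors lie in a norm-compact set, so the problems are reversal-free. The two classes here reach further. Both contain Wald's game, in which the order of integration matters, and Example~\ref{ex:all}(d) is reversal-free without being compact or finitely solvable.\footnote{\citet{Tijs} obtains approximate equilibria from finite sets of approximate best replies. The partition of unity in Proposition~\ref{prop:free} is the standard approximate-selection device \citep{Cellina}.} Whitmeyer's counterexample is also built from reversal-free problems, since its payoff vectors span a finite-dimensional space. So the positive margin in mistake-nullity cannot be removed.

On the negative side, the best-known results exhibit particular games without countably additive equilibria.\footnote{See \citet{Wald} and \citet{SionWolfe}. \citet{Levy}, building on \citet{SimonTomkowicz}, gives one with separately continuous payoffs.} A converse needs more, because the counterexample must be assembled from whichever problems the class happens to contain. Several of my tools are borrowed. Maps without approximate fixed points, and the fan, come from \citet{BenyaminiSternfeld} and \citet{LinSternfeld}. Using players as gates that compute a fixed point is familiar from \citet{DGP}. The first step of Lemma~\ref{lem:labels} is a standard antichain argument in the manner of \citet{ErdosTarski}.

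The classification has limits. It concerns restrictions on each player's own payoff vectors, so it is silent on restrictions that link players, such as zero-sum payoffs or continuity in the opponents' actions. Its necessity half uses Assumption~\ref{ass:seq}. I have not minimized $n^*$, and I do not classify the classes that guarantee existence for two players only. Within these limits, sets of mistakes can always be ignored when every player has finitely many strategies worth considering, or when no player's preference between menus reverses in the limit, and in no other case.

\end{document}
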